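# Sharp Error Bounds for Approximate Secular Equations of Every Order

Claude

*Autonomous unpublished manuscript*

## Abstract

The cubic regularization subproblem (CRS) reduces to finding the root of a secular equation, which involves the whole spectrum of the Hessian. Gao, Yue and Ng proposed two approximate equations, of orders one and two, that use only a few eigenvalues. Their error bounds need an eigenvalue gap and are small only if the unobserved eigenvalues are clustered. We analyze approximate secular equations of every order $r$. If the unobserved eigenvalues lie in an interval of length $L$, the error in the root is at most $\pi^2L/r^2$, with a single eigenpair and no gap assumption. We then determine the worst-case error up to absolute constants, simultaneously for all orders and condition numbers, and find its exact asymptotics as $r\to\infty$. An equation of order $2k$ costs $k$ Hessian-vector products, and no deterministic or randomized algorithm improves on the resulting rate $k^{-2}$ for the root.

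## 1 Introduction

Cubic regularization [3, 15] makes Newton's method globally convergent on non-convex problems by adding a cubic penalty to the quadratic model. Its steps are solutions of the cubic regularization subproblem (CRS)
$$
\min_{\mathbf x\in\mathbb R^n}\ \mathbf b^{\mathrm T}\mathbf x+\tfrac12\mathbf x^{\mathrm T}\mathbf A\mathbf x+\tfrac\rho3\|\mathbf x\|^3, \tag{1}
$$
where $\rho>0$ and $\mathbf A$ is symmetric. Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $\mathbf A$, with orthonormal eigenvectors $\mathbf v_i$, and put $c_i=-\mathbf b^{\mathrm T}\mathbf v_i$.

**Proposition 1** ([3, 15]). *The global minimizers of (1) are the vectors $\mathbf x^*$ for which $\sigma^*=\rho\|\mathbf x^*\|$ satisfies $(\mathbf A+\sigma^*\mathbf I)\mathbf x^*=-\mathbf b$ and $\mathbf A+\sigma^*\mathbf I\succeq\mathbf 0$.*

As in [7], we assume the easy case $c_1\ne0$, although $c_1$ may be arbitrarily small. Then $\sigma^*$ is the root in $(\max\{0,-\lambda_1\},\infty)$ of the secular function
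$$
w(\sigma)=\sum_{i=1}^n\frac{c_i^2}{(\lambda_i+\sigma)^2}-\frac{\sigma^2}{\rho^2}.
$$

Gao, Yue and Ng [7] keep $m$ eigenpairs and replace all other eigenvalues by one number $\mu$. With $\delta=\max_{i>m}|\lambda_i-\mu|$, their main theorems bound the error in the root by $C_m\delta$, and by $C_m'\delta^2$ when $\mu$ is a weighted mean. The constants contain the factors $(\lambda_m-\lambda_1)^{-3}$ and $(\lambda_m-\lambda_1)^{-4}$. They are therefore infinite for $m=1$, a choice that performs well in the experiments of [7].

Replacing the spectrum by several numbers amounts to quadrature. Gauss-type rules for secular equations go back to Golub and von Matt [9] (see also [8]), and they are implicit in the Lanczos solvers of [3, 10]. For trust-region and related problems, Jia and Wang [11], Zhou, Bai and Li [16], and Feng and Wu [6] prove geometric convergence of the Lanczos root. Their rates depend on the condition number of $\mathbf A+\sigma^*\mathbf I$ and degenerate near the hard case. Carmon and Duchi [2] obtain sharp geometric and gap-free rates, but for the objective value. To our knowledge, the worst-case error of the root has not been determined.

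Our main contribution is to determine it. Suppose that the unobserved eigenvalues lie in an interval of length $L$, which has condition number $\kappa$ after shifting by the smaller of the two roots. Up to absolute constants, the worst-case error of an equation of order $r$ is
$$
\frac{L}{r^2}\Big(1+\frac r{\sqrt\kappa}\Big)^3\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{r-1}, \tag{2}
$$
and it never exceeds $\pi^2L/r^2$. Section 2 gives the upper bound. Section 3 gives the matching lower bound and the exact asymptotics, and compares the first two orders with [7]. Section 4 discusses implementation and gives a lower bound for arbitrary algorithms. We assume exact arithmetic and exact eigenpairs throughout.

## 2 The $r$-th-Order Truncated Secular Equation

Fix $1\le m<n$ and an interval $[\alpha,\beta]$ containing $\lambda_{m+1},\dots,\lambda_n$, with $\alpha\ge\lambda_m$ and $L=\beta-\alpha>0$. We call $\rho$, $(\lambda_i,c_i)_{i\le m}$ and $[\alpha,\beta]$ the *data*.

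A *measure* will mean a nonzero positive measure with finitely many atoms, all in $[\alpha,\beta]$. We write $\nu\sim_r\nu'$ if two measures give the same integral to every polynomial of degree less than $r$, and we set
$$
\phi_\nu(\sigma)=\int\frac{d\nu(\lambda)}{(\lambda+\sigma)^2}.
$$

The unobserved part of the problem is the measure $\nu$ with mass $c_i^2$ at $\lambda_i$ for $i>m$. (If these masses all vanish, there is nothing to approximate.) A *truncated secular equation of order $r$* is $w_r(\sigma)=0$, where
$$
w_r(\sigma)=\sum_{i=1}^m\frac{c_i^2}{(\lambda_i+\sigma)^2}+\phi_{\tilde\nu}(\sigma)-\frac{\sigma^2}{\rho^2},\qquad \tilde\nu\sim_r\nu. \tag{3}
$$

Placing all the mass at one point $\mu$ gives the first-order equation of [7]. Taking $\mu$ to be the mean of $\nu$ gives their second-order equation. If $\nu$ has at least $k$ atoms, there is a unique $\tilde\nu\sim_{2k}\nu$ with $k$ atoms, called the *Gauss rule*. It satisfies $\phi_{\tilde\nu}\le\phi_\nu$ on $(-\alpha,\infty)$, because the integrand has a positive derivative of order $2k$ [8].

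### 2.1 Existence and Uniqueness for the Root

**Lemma 1.** *The function $w_r$ has exactly one root $\sigma_r^*$ in $(\max\{0,-\lambda_1\},\infty)$.*

*Proof.* On this interval $w_r$ is continuous and strictly decreasing, and it tends to $-\infty$. Since $c_1\neq0$, its limit at the left endpoint is positive or $+\infty$. ∎

### 2.2 Error Analysis

The observed terms of the equation are collected in
$$
D(\sigma)=\Big(\frac{\sigma^2}{\rho^2}-\sum_{i=1}^m\frac{c_i^2}{(\lambda_i+\sigma)^2}\Big)^{1/2}.
$$
Let $\Omega$ be the half-line of $\sigma>\max\{0,-\lambda_1\}$ on which the radicand is positive. There $D$ is smooth and increasing. The exact and truncated equations read $\phi_\nu=D^2$ and $\phi_{\tilde\nu}=D^2$, so both roots lie in $\Omega$. For $\tau\le\sigma$ in $\Omega$, define the weighted error
$$
e(\tau,\sigma)=\frac{D(\sigma)}{D(\tau)}(\alpha+\sigma)-(\alpha+\tau)\ \ge\ \sigma-\tau .
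$$
With $\tau$ we associate the quantities
$$
g=\alpha+\tau>0,\qquad \kappa=\frac{g+L}{g},\qquad t=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \gamma=1-t^2,
$$
$$
\mathcal E_r=\frac{L}{(r-1)^2}\big((r-1)\gamma+6\big)^3\,t^{r-1}\qquad(r\ge2).
$$
Since $\kappa^{-1/2}\le\gamma\le4\kappa^{-1/2}$, the quantity $\mathcal E_r$ agrees with (2) up to absolute constants.

**Theorem 1.** *Consider any truncated secular equation of order $r\ge2$. Let $\tau$ and $\sigma$ be the smaller and the larger of $\sigma_r^*$ and $\sigma^*$. Then*
$$
|\sigma_r^*-\sigma^*|\ \le\ e(\tau,\sigma)\ \le\ E_r:=\min\Big\{\frac{\pi^2L}{r^2},\ \frac{10}3\,\mathcal E_r\Big\}. \tag{4}
$$

The first bound does not involve $\rho$, $\mathbf b$, $n$ or any eigenvalue gap. The proof, in Appendix A, places a polynomial between two shifted copies of $x^{-2}$. It also controls the resulting CRS solution, with no dependence on $\lambda_1+\sigma^*$.

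**Proposition 2.** *Let $\tilde{\mathbf x}=-(\mathbf A+\sigma_r^*\mathbf I)^{-1}\mathbf b$ and $\theta=E_r/g$. Then $\tilde{\mathbf x}$ solves (1) exactly for a parameter $\tilde\rho$ with $(1+\theta)^{-1}\le\tilde\rho/\rho\le1+\theta$, and*
$$
\|\tilde{\mathbf x}-\mathbf x^*\|^2\le(2\theta+\theta^2)\|\mathbf x^*\|^2 .
$$

*Proof.* Appendix A shows that $E_r$ is nonincreasing in $g$. Inequality (6) there may thus be applied at $\sigma_r^*\ge\tau$, which gives
$$
\phi_\nu(\sigma_r^*)\le(1+\theta)^2\phi_\nu(\sigma_r^*+E_r)\le(1+\theta)^2\phi_{\tilde\nu}(\sigma_r^*).
$$
The same holds with $\nu$ and $\tilde\nu$ exchanged. Adding the observed terms shows that $\|\tilde{\mathbf x}\|$ is within a factor $1+\theta$ of $\sigma_r^*/\rho$. The first claim follows from Proposition 1 with $\tilde\rho=\sigma_r^*/\|\tilde{\mathbf x}\|$.

In the eigenbasis, $\tilde{\mathbf x}$ and $\mathbf x^*$ have the same signs, and one dominates the other entrywise in absolute value. Hence $\|\tilde{\mathbf x}-\mathbf x^*\|^2\le\big|\|\tilde{\mathbf x}\|^2-\|\mathbf x^*\|^2\big|$. The ratio $\|\tilde{\mathbf x}\|/\|\mathbf x^*\|$ lies in $[1,1+\theta]$ if $\sigma_r^*\le\sigma^*$, and in $[(1+\theta)^{-1},1]$ otherwise. ∎

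We add three remarks. First, $\mathcal E_r$ increases with $\kappa$. If $\alpha>\lambda_1$, one may therefore replace $\kappa$ by the a priori bound $(\beta-\lambda_1)/(\alpha-\lambda_1)$.

Second, the bound on $e$ can be much stronger than the bound on $\sigma-\tau$. For example, $D(\sigma)/\sigma$ is nondecreasing, so (4) gives $\sigma-\tau\le E_r\,\tau/(\tau+g)$.

Third, the proofs of Theorems 1 and 2 use only that $D$ is positive, smooth and nondecreasing, and that both roots exceed $-\alpha$. They also apply to the trust-region secular equation, in which $\sigma^2/\rho^2$ is replaced by a constant.

## 3 Sharpness of the Error Bound

### 3.1 The Worst-Case Error

Fix the data and $\tau\in\Omega$. We call $\sigma>\tau$ *attainable at order $r$* if some CRS with these data, in some dimension, has $\sigma^*=\sigma$ and has an equation (3) with $\sigma_r^*=\tau$.

**Theorem 2.** *The following hold for all data, all $\tau\in\Omega$ and all $r\ge2$.*

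*(i) A number $\sigma>\tau$ is attainable whenever*
$$
e(\tau,\sigma)\le\max\Big\{\frac{\sqrt3\,L}{(r+1)^2}-g,\ \ \frac L{32}(r+1)\gamma^3t^{r-1}\Big\}.
$$
*This maximum is at least $c\,\mathcal E_r$ for an absolute constant $c>0$.*

*(ii) Let $\ell=D'(\tau)/D(\tau)$. As $r\to\infty$, the supremum of $\sigma-\tau$ over attainable $\sigma$ is $(1+o(1))\,\varepsilon_r$, where*
$$
\varepsilon_r=\frac{2L\,r\,\gamma^3\,t^{r-1}}{\big[(1-t)\sqrt{1+\ell(g+L)}+(1+t)\sqrt{1+\ell g}\,\big]^2}.
$$

*For even $r$, every attainable $\sigma$ is attained with the Gauss rule.*

The proof is in Appendix B. By (i), the bound on $e$ in Theorem 1 is sharp up to an absolute constant for every choice of the data.

The bound on $|\sigma_r^*-\sigma^*|$ is sharp for every $L$, $\kappa$, $r$ and $m$ as well. To see this, take $\lambda_1=\dots=\lambda_m=\alpha=g-\tau$ and let $\tau\to\infty$ with $g$, $L$, $\rho$, $c_i$ and $\sigma-\tau$ fixed. Then $D(\sigma)/D(\tau)\to1$, so $e\to\sigma-\tau$. This establishes (2).

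**Example 1.** Let $\rho=1$, $\lambda_1=\dots=\lambda_m=\alpha=-1$, $\beta=1$, $c_1=\dots=c_m=\zeta^2$ and $\tau=1+\zeta$. Put $\sigma=\tau+\varepsilon$ with $\varepsilon=2/(r+1)^2$. As $\zeta\downarrow0$, we have $g\to0$ and $e\to\varepsilon(1+\varepsilon)<\sqrt3\,\varepsilon$. So $\sigma$ is attainable for small $\zeta$. An error of $L/(r+1)^2$ therefore occurs with $\|\mathbf A\|\le1$, however large $m$ is.

### 3.2 The First Two Orders

For the two equations of [7], a direct argument gives better constants than (4).

**Proposition 3.** *Let $\tilde\nu$ have a single atom $\mu\ge\lambda_m$, and let $\delta=\max_{i>m}|\lambda_i-\mu|$. Then $|\sigma_1^*-\sigma^*|\le\delta$. If $\mu$ is the mean of $\nu$, then*
$$
0\le\sigma^*-\sigma_2^*\le\frac{3\delta^2}{2(\mu+\sigma^*)} .
$$

*Proof.* If $\sigma^*>\sigma_1^*+\delta$, then $\lambda_i+\sigma^*>\mu+\sigma_1^*$ for all $i>m$. This gives $D(\sigma^*)^2=\phi_\nu(\sigma^*)<\phi_{\tilde\nu}(\sigma_1^*)=D(\sigma_1^*)^2$, although $D$ is increasing. The case $\sigma_1^*>\sigma^*+\delta$ is symmetric.

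For the second claim, Jensen's inequality gives $\sigma_2^*\le\sigma^*$. Put $y=\mu+\sigma^*$. Since $\sigma^*-\sigma_2^*<y$, we may assume $\delta<y$. From $\phi_{\tilde\nu}(\sigma_2^*)\le\phi_\nu(\sigma^*)$ and convexity,
$$
(\mu+\sigma_2^*)^{-2}\le\tfrac12\big[(y-\delta)^{-2}+(y+\delta)^{-2}\big].
$$
Hence $\mu+\sigma_2^*\ge(y^2-\delta^2)/\sqrt{y^2+\delta^2}\ge y-3\delta^2/(2y)$. ∎

Each constant in [7] is stated as a minimum of two expressions involving $B_1=\frac12\big(-\lambda_1+\sqrt{\lambda_1^2+4\rho\|\mathbf b\|}\big)$. The first expressions are
$$
\frac{(\lambda_n+B_1)^3}{(\lambda_m-\lambda_1)^3}\qquad\text{and}\qquad\frac{3(\lambda_n+B_1)^3}{2(\lambda_m-\lambda_1)^4}.
$$
They always exceed the constants of Proposition 3, because $\lambda_n+B_1$ and $\mu+\sigma^*$ both exceed $\lambda_m-\lambda_1$.

The second expressions are proportional to $\rho^2/B_1$. They are derived by using $B_1$ as a lower bound for the roots, whereas it is an upper bound, and they do not hold in general. Take $\mathbf A=\operatorname{diag}(0,1,2,4)$, $(c_i)=(\rho^2,0,1,1)$, $m=2$ and $\mu=3$. As $\rho\to0$, we have $\sigma^*/\rho\to\sqrt5/4$ and $\sigma_2^*/\rho\to\sqrt2/3$. The error is thus of order $\rho$, while $\rho^2/B_1$ is of order $\rho^{3/2}$.

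## 4 Implementation Details

The solver of [7] extends to order $2k$ as follows.

**Step 1:** compute $(\lambda_i,\mathbf v_i)$ for $i\le m$, and form $\mathbf b_\perp=\mathbf b+\sum_{i\le m}c_i\mathbf v_i$.

**Step 2:** run $k$ Lanczos steps from $\mathbf b_\perp$, and solve (3) with the Gauss rule by bisection.

**Step 3:** solve $(\mathbf A+\sigma_{2k}^*\mathbf I)\mathbf x=-\mathbf b$.

**Details for Step 2.** If $\mathbf T_k$ is the Lanczos matrix, then $\phi_{\tilde\nu}(\sigma)=\|\mathbf b_\perp\|^2\,\mathbf e_1^{\mathrm T}(\mathbf T_k+\sigma\mathbf I)^{-2}\mathbf e_1$ [8]. If the process breaks down, the equation is exact. The rule does not use $\alpha$ or $\beta$, so Theorem 1 applies with the smallest possible interval:
$$
0\le\sigma^*-\sigma_{2k}^*\le\frac{\pi^2(\lambda_n-\lambda_{m+1})}{4k^2}.
$$
If $\beta$ is known, the Gauss–Radau rule with a node at $\beta$ has order $2k+1$ and uses the same $k$ products [8].

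**The selection of $m$.** The gap-free bound needs only $m=1$, and a larger $m$ reduces $L$ and $\kappa$. If only the root is wanted, the eigenvector can be dispensed with. This gives a result for the ordinary Lanczos solver.

**Proposition 4.** *Let $\mathbf x_k$ minimize (1) over $\operatorname{span}\{\mathbf b,\dots,\mathbf A^{k-1}\mathbf b\}$. Put $\hat\sigma_k=\rho\|\mathbf x_k\|$ and $[\alpha,\beta]=[\lambda_1,\lambda_n]$. Then*
$$
0\le\sigma^*-\max\{\hat\sigma_k,-\lambda_1\}\le\frac{\pi^2L}{4k^2}.
$$
*If $k>\frac\pi2\sqrt{L/(\lambda_1+\sigma^*)}$, then $\hat\sigma_k>-\lambda_1$, and (4) holds for $\hat\sigma_k$ with $m=0$ and $r=2k$.*

*Proof.* Take $m=0$ and let $\tilde\nu$ be the Gauss rule, or $\nu$ itself after a breakdown. By Proposition 1, $\hat\sigma_k$ is the positive root of $\phi_{\tilde\nu}(\sigma)=\sigma^2/\rho^2$ to the right of all poles. Since $\phi_{\tilde\nu}(\sigma^*)\le\phi_\nu(\sigma^*)$, we have $\hat\sigma_k\le\sigma^*$.

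Let $E=\pi^2L/(4k^2)$ and $\tau>\max\{\hat\sigma_k,-\lambda_1\}$. Lemma 2 and (6) in Appendix A give $\phi_\nu(\tau+E)\le\phi_{\tilde\nu}(\tau)<\tau^2/\rho^2$, so $\sigma^*<\tau+E$. This proves the first claim. If $E<\lambda_1+\sigma^*$, that claim forces $\hat\sigma_k>-\lambda_1$, and the proof of Theorem 1 applies. ∎

**The selection of $k$.** Accuracy $\varepsilon$ in the root is guaranteed once $k\ge\frac\pi2\sqrt{L/\varepsilon}$. To see that this order is necessary, consider any algorithm that receives the data, $\mathbf b$ and $\mathbf v_1,\dots,\mathbf v_m$, makes $k$ adaptive products with $\mathbf A$, and outputs an estimate of $\sigma^*$.

**Theorem 3.** *Let $\sigma>\tau$ be attainable at order $r$. There is a dimension $n$ in which the following hold for instances with the given data and $\sigma^*\in\{\tau,\sigma\}$.*

*(i) If $r\ge2k+1$, every deterministic algorithm errs by at least $(\sigma-\tau)/2$ on some instance.*

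*(ii) If $r\ge4k+1$, every randomized algorithm errs by at least $(\sigma-\tau)/2$, with probability at least $2/5$, on some instance.*

The proof is in Appendix C. Together with Example 1, the theorem shows that $\Theta(\varepsilon^{-1/2})$ products are necessary and sufficient to find $\sigma^*$ to accuracy $\varepsilon$ with probability $2/3$ when $\|\mathbf A\|\le1$ and the dimension is unrestricted. This holds for every number $m\ge1$ of supplied eigenpairs.

## 5 Conclusion

The equations of [7] are the first two members of a family whose worst-case error is given by (2). High accuracy requires neither an eigenvalue gap nor a clustered spectrum: one eigenpair and $k$ further products give an error of order $L/k^2$, which is optimal. We have not determined the best constant in the gap-free bound $\pi^2L/r^2$. We also leave open whether the factor of two between the two parts of Theorem 3 is needed.

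## Appendix A. Proof of Theorem 1

We use the variable $x=\lambda+\tau\in I:=[g,g+L]$. Call $E>0$ *admissible* if some polynomial $p$ of degree less than $r$ satisfies
$$
(x+E)^{-2}\le p(x)\le x^{-2}\qquad(x\in I). \tag{5}
$$
Every number larger than an admissible one is admissible. Integrating (5) gives
$$
\phi_\nu(\tau+E)\le\phi_{\nu'}(\tau)\qquad\text{whenever }\nu\sim_r\nu'. \tag{6}
$$

Write $e=e(\tau,\sigma)$ and
$$
\eta(x)=\frac{D(\sigma)}{D(\tau)}(x+\sigma-\tau)-x .
$$
This affine function has nonnegative coefficients and $\eta(g)=e$. Therefore
$$
e\le\eta(x)\le ex/g\qquad(x\in I). \tag{7}
$$

Relabel the two measures so that $\nu$ has root $\sigma$ and $\nu'$ has root $\tau$. If $E$ is admissible, then
$$
\phi_\nu(\tau+E)\le\phi_{\nu'}(\tau)=D(\tau)^2=\int\frac{d\nu}{(x+\eta(x))^2}\le\phi_\nu(\tau+e).
$$
Since $\phi_\nu$ is strictly decreasing, $e\le E$. Theorem 1 thus follows from Lemmas 2 and 3 below.

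The first lemma uses a Fejér-type kernel. The idea comes from the approximation of $x$ by reciprocals of polynomials, studied by Newman and Reddy and in [13].

**Lemma 2.** *The number $\pi^2L/r^2$ is admissible for every $g>0$.*

*Proof.* Let $j=\lfloor(r+3)/2\rfloor$ and $E=L\tan^2\frac{\pi}{2j}$. We have $2j\ge r+2$, and $\tan y\le y/(1-2y/\pi)$ on $[0,\pi/2)$. Hence $E\le\pi^2L/r^2$.

Substitute $x+E=(L+E)\sin^2\vartheta$. Then $\sin^2(j\vartheta)$ is a polynomial of degree $j$ in $x$. The point $x=0$ corresponds to $\vartheta=\pi/(2j)$, where this polynomial has value $1$ and derivative $0$. It has a simple zero at $-E$. Its other zeros $x_1,\dots,x_{j-1}$, counted with multiplicity, lie in $(0,L]$. Consequently
$$
K(x):=\frac{E\sin^2(j\vartheta)}{x+E}=\prod_i\Big(1-\frac x{x_i}\Big),\qquad\sum_i\frac1{x_i}=-K'(0)=\frac1E .
$$
In particular $K(-g)\ge1+g/E$. The polynomial $S(x)=K(x-g)/K(-g)$ has $S(0)=1$, and on $I$ it satisfies
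$$
0\le S(x)\le\frac{E^2}{(x-g+E)(g+E)}\le\frac E{x+E}.
$$
So $q=(1-S)/x$ is a polynomial of degree $j-2$ with $1/(x+E)\le q\le1/x$ on $I$. Since $2j-4<r$, we can take $p=q^2$. ∎

The second lemma and Appendix B share a construction in the style of Bernstein and Szegő [1]. Let $\mathcal R$ be the set of real polynomials $R$ of degree at most $r+1$ with $R(0)=1$ and $R'(0)=0$. These are exactly the polynomials $1-x^2p$ with $\deg p<r$. Put
$$
x(z)=\frac L4\Big(t+\frac1t-z-\frac1z\Big).
$$
This maps the unit circle onto $I$, and there $x(z)=\frac L{4t}|1-tz|^2$. Also $x(t)=0$ and $x'(t)=L\gamma/(4t^2)$.

Given a real polynomial $H$ of degree at most $r$, let $G(z)=H(z)+z^rH(1/z)$. The symmetric Laurent polynomial $G(z)G(1/z)=z^{-r}G(z)^2$ equals $\omega(x(z))$ for a polynomial $\omega$ of degree at most $r$. We have
$$
\omega(0)=t^{-r}G(t)^2,\qquad \omega(x(z))=4\big(\operatorname{Re}[z^{-r/2}H(z)]\big)^2\quad(|z|=1). \tag{8}
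$$
If $G(t)\neq0$, then
$$
R(x)=(1+ax)\,\frac{\omega(x)}{\omega(0)},\qquad a=-\frac{\omega'(0)}{\omega(0)}, \tag{9}
$$
belongs to $\mathcal R$.

**Lemma 3.** *For $r\ge2$, the number $\frac{10}3\mathcal E_r$ is admissible. For fixed $L$ it is nonincreasing in $g$.*

*Proof.* Put $N=r-1$. The logarithmic derivative of $\mathcal E_r$ in $t$ is $N/t-6Nt/(N\gamma+6)\ge0$, and $t$ decreases with $g$. This proves the monotonicity.

Let $d=\lfloor r/2\rfloor+1$, so that $2d-2\le r<2d$. Put $s=t^d$ and $Y=\gamma/(1-s)$. From $s=(1-\gamma)^{d/2}\le(1+\gamma d/2)^{-1}$ we get
$$
Y\le\gamma+\frac2d\le\gamma+\frac4{r+1}. \tag{10}
$$

Take $H(z)=\big(\sum_{j<d}(tz)^j\big)^2$. Then $H(t)=(1-s^2)^2/\gamma^2$ and $H(1/t)=d^2\ge H(t)$. Hence $G(t)\ge(1+s^2)H(t)$. On the unit circle,
$$
x|H|\le\frac L{4t}(1+s)^2,\qquad |H|\le\frac{(1-s)^2}{(1-t)^2}\le\frac{4(1-s)^2}{\gamma^2}.
$$
By (8), $0\le\omega\le4|H|^2$ there. It follows that on $I$,
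$$
\frac{x\,\omega(x)}{\omega(0)}\le\frac{4Lt^N}{H(t)}\le4Lt^NY^2,\qquad\frac{x^2\omega(x)}{\omega(0)}\le\frac{L^2t^{r-2}Y^4}{4(1+s^2)^2}.
$$

Next, $\omega(x(z))$ is a nonnegative combination of the functions $z^j+z^{-j}$ with $0\le j\le r$. So $a$ is a weighted average of the numbers $\frac{4tj}{L\gamma}\cdot\frac{1-t^{2j}}{1+t^{2j}}$. Since $t^{2j}\ge s^4$,
$$
0\le a\le\frac{4tr}{L\gamma}(1-s^4).
$$
Combining these estimates with $(1+s)/(1+s^2)\le5/4$ gives, on $I$,
$$
0\le xR(x)\le Lt^N\Big(4Y^2+rY^3\frac{1+s}{1+s^2}\Big)\le\frac54Lt^NY^2\Big(rY+\frac{16}5\Big).
$$
By (10), $NY\le N\gamma+4$ and $rY\le N\gamma+5$. The arithmetic–geometric mean inequality gives $(N\gamma+4)^2(N\gamma+\frac{41}5)\le(N\gamma+6)^3$. Hence $0\le xR(x)\le\frac54\mathcal E_r$ on $I$.

Finally, let $h=\frac53\mathcal E_r$ and apply this result to the interval $I+h$. By monotonicity, there is $R\in\mathcal R$ with $0\le R(y)\le3h/(4y)$ for $y\in I+h$. Convexity gives $(1+u)^{-2}\le1-3u/4$ on $[0,1]$. Taking $u=h/y$, we obtain
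$$
(y+h)^{-2}\le\frac{1-R(y)}{y^2}\le y^{-2}.
$$
With $y=x+h$, this implies (5) for $E=2h$. ∎

## Appendix B. Proof of Theorem 2

We keep the notation of Appendix A and put $U(x)=1-x^2/(x+\eta(x))^2$. The following criterion is an instance of the classical duality between moment problems and polynomial inequalities [12].

**Lemma 4.** *A number $\sigma>\tau$ is attainable if and only if no $R\in\mathcal R$ satisfies $0<R<U$ on $I$. For even $r$ it is then attained with the Gauss rule.*

*Proof.* Let $l=(x+\eta)^{-2}$ and $u=x^{-2}$, so that $l<u$. With $R=1-x^2p$, the condition $0<R<U$ means $l<p<u$. Every measure is realized by a diagonal matrix. Attainability therefore means that
$$
\int l\,d\nu=\int u\,d\tilde\nu=D(\tau)^2\qquad\text{for some }\nu\sim_r\tilde\nu .
$$
If $p$ exists, integrating it rules this out.

Suppose that no $p$ exists, and let $\mathbf m(x)=(1,x,\dots,x^{r-1})$. Consider the compact set consisting of $(\mathbf 0,1)$ and the points $(\mathbf m(x),-l(x))$ and $(-\mathbf m(x),u(x))$ for $x\in I$. A linear functional that is positive on this set would yield a polynomial with $l<p<u$. Hence the origin is a finite convex combination of its points. The coefficients define $\nu\sim_r\tilde\nu$ with $\int l\,d\nu\ge\int u\,d\tilde\nu$. These have equal masses and cannot both vanish, so both are nonzero.

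For $r=2k$, replace $\tilde\nu$ by its Gauss rule if it has more than $k$ atoms. This preserves the inequality. Now scale both measures so that $\int u\,d\tilde\nu=D(\tau)^2$. Then $\int l\,d\tilde\nu<D(\tau)^2\le\int l\,d\nu$. Replacing $\nu$ by a suitable convex combination of $\nu$ and $\tilde\nu$ gives equality and leaves the first $r$ moments unchanged. ∎

**Proof of (i).** Suppose that $\sigma$ is not attainable, and take $R=1-x^2p$ with $0<R<U$. We show that $e$ exceeds both entries of the maximum.

V. A. Markov's inequality states that a polynomial $P$ of degree at most $j$ with $|P|\le1$ on $[-1,1]$ satisfies $|P''|\le j^2(j^2-1)/3$ there. Apply it, after rescaling $I$, to $2(x-g)^2p(x)-1$. At $x=g$ it gives $p(g)\le(r+1)^4/(3L^2)$. Since $p(g)>(g+e)^{-2}$, we obtain $e>\sqrt3L/(r+1)^2-g$.

By (7), $U\le2\eta/x\le2e/g$. The polynomial $F(z)=z^{r+1}R(x(z))$ therefore satisfies $|F|<2e/g$ on the closed unit disk, and $F'(t)=(r+1)t^r$. The Schwarz–Pick lemma gives $(1-t^2)|F'(t)|<2e/g$. Since $g=L(1-t)^2/(4t)\ge L\gamma^2/(16t)$, we obtain $e>\frac L{32}(r+1)\gamma^3t^{r-1}$.

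It remains to compare the maximum with $\mathcal E_r$. If $g\le L/(r+1)^2$, the first entry is at least $0.7L/(r+1)^2$. Otherwise $\gamma\ge\kappa^{-1/2}\ge1/(r+2)$, and we use the second entry. In both cases the maximum is at least an absolute multiple of $LN^{-2}t^N$, where $N=r-1$. It is also at least $LN\gamma^3t^N/32$. The claim follows because $\mathcal E_r\le4Lt^N(N\gamma^3+216N^{-2})$.

**Proof of (ii).** Let $W(x)=(1+\ell x)/x$. For $\sigma=\tau+\varepsilon$ we have, uniformly on $I$,
$$
U=2\varepsilon W\,(1+O(\varepsilon)).
$$
Put $P=\sqrt{1+\ell(g+L)}$, $Q=\sqrt{1+\ell g}$ and $J(z)=\frac12[(P+Q)-(P-Q)z]$. On the unit circle $|J|^2=1+\ell x$, since both sides are affine in $\operatorname{Re}z$ and agree at $z=\pm1$. Note that $\varepsilon_r=Lr\gamma^3t^{r-1}/(2J(t)^2)$.

The function $H_0(z)=J(z)/(1-tz)^2$ is analytic and has no zeros on the closed unit disk. Fix a small $\zeta>0$ and a Taylor polynomial $H$ of $H_0$ with $|H/H_0-1|\le\zeta$ on the disk. For large $r$, define $R$ by (9).

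As $r\to\infty$, we have $G(t)\to H(t)$ and $G'(t)\to H'(t)$. Thus $\omega(0)\sim t^{-r}H(t)^2$ and $a\sim4tr/(L\gamma)$. By (8), at $x=x(z)$ with $z=\exp(\mathrm i\vartheta)$,
$$
R=V\cos^2\Big(\frac{r\vartheta}2-\arg H(z)\Big),\qquad V=\frac{4|H|^2(1+ax)}{\omega(0)} .
$$
Using $|H_0|^2=(1+\ell x)\big(\frac{L}{4tx}\big)^2$ and $H_0(t)=J(t)/\gamma^2$, we find that, uniformly on $I$,
$$
V=2\varepsilon_rW\,\big(1+O(\zeta)+o(1)\big).
$$

Since $H$ is real, positive at $0$ and has no zeros in the disk, its continuous argument vanishes at $z=\pm1$. The phase therefore runs from $0$ to $r\pi/2$ as $\vartheta$ runs over $[0,\pi]$. So $R$ equals $V$ and $0$ alternately at $r+1$ ordered points of $I$.

Fix $\xi\in(0,1)$, then take $\zeta$ small and $r$ large.

If $\varepsilon=(1+\xi)\varepsilon_r$, then $0\le R<U$. Adding a small multiple of $x^2$ gives $0<R<U$. Since $U$ increases with $\sigma$, Lemma 4 shows that no $\sigma\ge\tau+\varepsilon$ is attainable.

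If $\varepsilon=(1-\xi)\varepsilon_r$, then $U<V$. Suppose that some $\tilde R\in\mathcal R$ satisfies $0<\tilde R<U$. Then $R-\tilde R$ alternates strictly in sign at $r+1$ points of $I$ and has a double zero at the origin. It thus has $r+2$ zeros but degree at most $r+1$, a contradiction. So $\tau+\varepsilon$ is attainable. ∎

## Appendix C. Proof of Theorem 3

Let $\nu\sim_r\tilde\nu$ have roots $\sigma$ and $\tau$. The action of $\mathbf A$ on $\mathbf v_1,\dots,\mathbf v_m$ is known, so we work in their orthogonal complement.

**Proof of (i).** We use a resisting oracle, as in [14]. Both measures have more than $k$ atoms. Otherwise, integrating the square of the node polynomial of one would confine the other to the same nodes, and the moments would force $\nu=\tilde\nu$.

Let $\mathbf J$ and $\tilde{\mathbf J}$ be their Jacobi matrices, that is, the tridiagonal matrices whose spectral measures at $\mathbf e_1$ are the normalized $\nu$ and $\tilde\nu$. Pad the smaller with a block $\alpha\mathbf I$ so that both have size $q$. Their first $k$ columns agree, because these depend only on the moments of degree at most $2k$ [8].

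Take $n-m=q+k$ and $\mathbf b_\perp=\nu(\mathbb R)^{1/2}\mathbf u_1$ for a unit vector $\mathbf u_1$. After the query $\mathbf y_i$, choose a unit vector $\mathbf u_{i+1}$ orthogonal to $\mathbf u_1,\dots,\mathbf u_i$ and $\mathbf y_1,\dots,\mathbf y_i$. At the end, complete the orthonormal columns $\mathbf U=[\mathbf u_1,\dots,\mathbf u_q]$ by vectors orthogonal to all queries.

Then $\mathbf U^{\mathrm T}\mathbf y_i$ is supported on its first $i$ coordinates. The answer
$$
\big[\alpha\mathbf I+\mathbf U(\mathbf J-\alpha\mathbf I)\mathbf U^{\mathrm T}\big]\mathbf y_i
$$
involves only $\mathbf u_1,\dots,\mathbf u_{i+1}$, so it can be given at step $i$. It is unchanged when $\tilde{\mathbf J}$ replaces $\mathbf J$. The algorithm therefore returns the same number on two instances whose roots are $\sigma$ and $\tau$.

**Proof of (ii).** We adapt the reduction to block Krylov information from [4]; see also [5]. Let $\mu_1,\dots,\mu_q$ list the atoms of both measures, with masses $a_j\ge0$ under $\nu$. Put
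$$
\mathbf A_0=\bigoplus_j\mu_j\mathbf I_M,\qquad\mathbf b_0=\bigoplus_j\sqrt{a_j}\,\mathbf e_1 .
$$
Give the algorithm the instance $(\mathbf O\mathbf A_0\mathbf O^{\mathrm T},\mathbf O\mathbf b_0)$, where $\mathbf O$ is a Haar orthogonal matrix. Define a second random instance from $\tilde\nu$ in the same way.

Let $\mathbf z_1,\dots,\mathbf z_k$ be independent standard Gaussian vectors. Let $\Gamma$ be the Gram matrix of all $\mathbf A_0^i\mathbf b_0$ and $\mathbf A_0^i\mathbf z_l$ with $0\le i\le k$. We claim that the run can be simulated from $\Gamma$ and independent randomness, by a procedure that is the same for both measures.

To see this, reveal $\mathbf O$ on a growing subspace $S$, starting with $S=\operatorname{span}\{\mathbf b_0\}$. Conditionally on what has been revealed, $\mathbf O$ is a uniform isometry from $S^\perp$ to $(\mathbf OS)^\perp$. At query $l$, the component of the query outside $\mathbf OS$ thus has a preimage with uniform direction in $S^\perp$. Generate this direction by projecting $\mathbf z_l$, and add it to $S$. Then apply $\mathbf A_0$ to the preimage of the query. Map the component of the result outside $S$ to a uniform vector of the same length in $(\mathbf OS)^\perp$, and enlarge $S$ again. By induction, all preimages are combinations of the vectors defining $\Gamma$, with coefficients computable from $\Gamma$. This proves the claim.

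It remains to compare the two laws of $\Gamma$. Let $\boldsymbol\xi_j\in\mathbb R^k$ collect the first coordinates of $\mathbf z_1,\dots,\mathbf z_k$ in block $j$. The entries of $\Gamma$ are those of
$$
\sum_j\mu_j^sa_j,\qquad\sum_j\mu_j^s\sqrt{a_j}\,\boldsymbol\xi_j,\qquad\sum_j\mu_j^s\big(\mathbf W_j+\boldsymbol\xi_j\boldsymbol\xi_j^{\mathrm T}\big),\qquad0\le s\le2k .
$$
Here the $\mathbf W_j$ are $k\times k$ Wishart matrices with $M-1$ degrees of freedom, independent of each other and of the $\boldsymbol\xi_j$.

For fixed $\boldsymbol\xi$, the density of $\mathbf W+\boldsymbol\xi\boldsymbol\xi^{\mathrm T}$ relative to that of $\mathbf W$ is
$$
\big(1-\boldsymbol\xi^{\mathrm T}\mathbf W^{-1}\boldsymbol\xi\big)_+^{(M-k-2)/2}\exp\big(\|\boldsymbol\xi\|^2/2\big).
$$
It tends to $1$ in probability as $M\to\infty$, because $\mathbf W/M\to\mathbf I$. By dominated convergence, deleting the terms $\boldsymbol\xi_j\boldsymbol\xi_j^{\mathrm T}$ changes the law of $\Gamma$ by $o(1)$ in total variation.

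After this deletion the three groups of entries are independent. The first consists of moments of degree at most $2k$. The second is centered Gaussian, with covariances given by moments of degree at most $4k$. The third does not depend on the masses. Since $r\ge4k+1$, the two laws now coincide.

The outputs under the two random instances are therefore $o(1)$ apart in total variation. The open intervals of radius $(\sigma-\tau)/2$ around $\tau$ and $\sigma$ are disjoint. So under one of the two random instances, the error is at least $(\sigma-\tau)/2$ with probability at least $1/2-o(1)$, uniformly over algorithms. Taking $M$ large and averaging over $\mathbf O$ yields a fixed instance on which this probability is at least $2/5$. ∎
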